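# Stretched Exponential Rates for Affine Observation Driven Time Series Models on the Invertibility Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic theory for observation driven time series usually requires the recursion for the hidden state to contract along the data. We determine what happens when its Lyapunov exponent is zero, or of order $n^{-1/2}$, where $n$ is the sample size. The models considered are geometrically ergodic, with a scalar state, additive noise, and a recursion that is affine in the state and in $p$ parameters. We assume a rank condition, and that the logarithm of the contraction factor has positive asymptotic variance $\sigma^2$. Threshold moving averages and bilinear models are examples. On the boundary, the posterior has the random radius $\exp\{-(\sigma+o(1))\sqrt n\,D\}$. Here $D$ converges in law to the depth of the $p$-th deepest valley of a Brownian path, whose distribution is explicit. This distribution is also the exact local minimax limit over all estimators. The penalty in the marginal likelihood is random and of order $\sqrt n$, in place of $\frac p2\log n$. On a small fixed neighbourhood of the truth, the optimal rate is attained without evaluating the noise density. In particular, it is attained there by the MAP estimator of approximate Bayesian computation (ABC) at any fixed tolerance.

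## 1 Introduction

In an observation driven model, the law of $Y_k$ given the past depends on a hidden state $X_{k-1}$, which is updated by $X_k=\Phi^\theta(X_{k-1},Y_k)$. This article concerns the class

$$
Y_k=X_{k-1}+Z_k,\qquad X_k=a_\theta(Y_k)X_{k-1}+b_\theta(Y_k),\qquad k\ge1. \tag{1}
$$

The $Z_k$ are i.i.d. with density $q$ and independent of $X_0$, which has density $\pi$. The parameter $\theta\in\Theta\subset\mathbb R^p$ has prior density $\xi$. Write $\mathbb P_\theta$ for the law of the process, and $x_k(\theta,x)$ for the result of running the recursion on the data from $x_0=x$. The likelihood and posterior are

$$
p_\theta(Y_{1:n})=\int\prod_{k=1}^n q\big(Y_k-x_{k-1}(\theta,x)\big)\,\pi(x)\,dx,\qquad \Pi(d\theta\mid Y_{1:n})\propto p_\theta(Y_{1:n})\,\xi(\theta)\,d\theta .
$$

Jasra, Kantas and Ehrlich [10] proposed ABC approximations of such posteriors for cases in which the observation density is intractable. Building on [5], they showed that the ABC MAP estimator converges to a set which need not contain the true parameter. Their argument requires $\Phi^\theta$ to be a contraction.

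Conditions of this kind, known as invertibility [8], run through the subject. The likelihood theory of [19, 1] asks for a negative Lyapunov exponent. The sign of that exponent decides invertibility for bilinear models [14], threshold moving averages [11] and EGARCH [18]. For exponent zero, the classical theory is that of the linear MA(1) model with a unit root, where the estimation error is of order $1/n$ [3]. We know of no corresponding theory for nonlinear models.

The linear case turns out to be misleading. There $S_k=\sum_{i\le k}\log|a_\theta(Y_i)|$ vanishes identically, whereas in a nonlinear model it typically behaves like a centred random walk. We suppose that it does, that the model is geometrically ergodic and affine in $\theta$, and that a rank condition holds. Let $D_1\ge D_2\ge\cdots$ be the depths of the valleys of $S_0,\dots,S_{n-1}$; each is of order $\sqrt n$. We prove four results.

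- The posterior has radius $e^{-D_p+o(\sqrt n)}$.
- Integrating out $\theta$ lowers the log-likelihood by $D_1+\dots+D_p+o(\sqrt n)$.
- No estimator improves on the limit law of the radius, in the local minimax sense.
- On a small fixed neighbourhood, the same rate is attained without using $q$, and also by the ABC MAP estimator, which therefore has no asymptotic bias.

Thus a stationary, geometrically mixing series of length $n$ can reveal order $\sqrt n$ digits of its parameter.

Two of the underlying ideas come from other fields. Valley depths govern Sinai's walk and its spectrum [17, 2]. An exponent that fluctuates about zero obstructs the shadowing of orbits in dynamical systems [4], and random linear recursions are studied from that viewpoint in [20]. The contribution here is the statistical theory.

Section 2 contains the assumptions and the results on the posterior and on optimality. Section 3 treats intractable likelihoods. Section 4 verifies the assumptions for two classical models, and Section 5 lists open questions. The main proofs are in the appendices.

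## 2 Posteriors on the invertibility boundary

### 2.1 Assumptions

The following are assumed for some $\gamma\in(0,1)$ and $C<\infty$. Put $V(x)=1+|x|^\gamma$, and let $Q_\theta$ be the transition kernel of $(X_k)$.

**(A1)**
- $\Theta$ is compact and $\theta^*$ is an interior point. The density $\xi$ is bounded, and bounded away from zero near $\theta^*$.
- $\pi$ is bounded, continuous and positive, and $\int V\pi<\infty$.
- $a_\theta(y)$ and $b_\theta(y)$ are measurable in $y$, affine in $\theta$, and bounded by $C(1+|y|)^C$.
- $0<q(z)\le C(1+|z|)^{-1-2\gamma}$, and $\log q$ is locally Lipschitz with $|(\log q)'(z)|\le C(1+|z|)^C$ almost everywhere.

**(A2)** There is $\alpha<1$ such that, for all $\theta$ near $\theta^*$, the kernel $Q_\theta$ has an invariant law $\nu_\theta$ with $\nu_\theta(V)\le C$, and

$$
\sup_{|f|\le V}|Q_\theta^kf(x)-\nu_\theta(f)|\le C\alpha^kV(x),\qquad \mathbb E|a_\theta(x+Z_1)|^{-\gamma}\le CV(x).
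$$

The noise may be Gaussian, Laplace, Student or symmetric stable. For the stationary process with parameter $\theta$, define

$$
\lambda(\theta)=\mathbb E\log|a_\theta(Y_1)|,\qquad \sigma^2(\theta)=\lim_{n\to\infty} \frac1n\operatorname{Var}\sum_{k=1}^n\log|a_\theta(Y_k)| .
$$

**(A3)** $\lambda(\theta^*)=0$ and $\sigma^2:=\sigma^2(\theta^*)>0$.

For inputs $y_{1:m}$, write $x_m=x_m(\theta,x)$, $\bar A=\partial x_m/\partial x$ and $\bar B=\nabla_\theta x_m$.

**(A4)** There are $m\ge1$, a point $x^\circ$ in the support of $\nu_{\theta^*}$, and inputs $y^\circ_{1:m}$ near which all $a_\theta,b_\theta$ are $C^1$, such that one of the following holds at $(\theta^*,x^\circ,y^\circ_{1:m})$.

1. The map $y_{1:m}\mapsto(x_m,\bar A,\bar B)$ has rank $p+2$.
2. Every $a_\theta$ is constant near each $y_i^\circ$, and $y_{1:m}\mapsto(x_m,\bar B)$ has rank $p+1$.

Assumption (A4) excludes parameters that only relabel the state.

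The data $Y_{1:n}$ are drawn from $\mathbb P_{\theta_n}$, where

$$
\theta_n\to\theta^*,\qquad \sqrt n\,\lambda(\theta_n)\to\mu\in\mathbb R. \tag{2}
$$

This covers $\theta_n=\theta^*$, and a window on either side of the boundary. We write "w.h.p." for "with probability tending to one".

### 2.2 Valley depths

Let $w$ be a finite sequence, or a continuous function on a compact interval. For times $u_0\le\dots\le u_{2j}$, call $(-1)^i\{w(u_i)-w(u_{i-1})\}$ the $i$-th *swing*. Swings measure falls and rises alternately, starting with a fall. Define

$$
D_j(w)=\max_{u_0\le\dots\le u_{2j}}\ \min_{1\le i\le 2j}(-1)^i\{w(u_i)-w(u_{i-1})\},\qquad
H_j(w)=\max_{u_0\le\dots\le u_{2j}}\sum_{i=0}^{2j}(-1)^iw(u_i).
$$

So $D_j(w)\ge d$ means that $w$ has $j$ successive valleys, each with both sides of height at least $d$. Clearly $D_1\ge D_2\ge\cdots$, and $H_0=\max w$. Let $W$ be a standard Brownian motion on $[0,1]$.

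**Proposition 2.1.** *For $j\ge1$ we have $H_j-H_{j-1}=D_j$, and every swing of a maximiser of $H_j$ is at least $D_j$. Moreover $D_j(W)$ is positive, has a continuous law, and satisfies*

$$
\mathbb E\exp\{-z/D_j(W)^2\}=(\cosh\sqrt{2z})^{-2j},\qquad z\ge0. \tag{3}
$$

Formula (3) is essentially the renewal property of Brownian extrema [12]; a short proof is included for completeness.

### 2.3 Results for the posterior

From now on

$$
A_k=a_{\theta_n}(Y_k),\qquad S_k=\sum_{i=1}^k\log|A_i|,\qquad D_j=D_j(S_{0:n-1}),\qquad H_j=H_j(S_{0:n-1}).
$$

**Theorem 2.1.** *Assume (A1–4) and (2). There is $c>0$ such that the following hold w.h.p.*

1. *$\Pi\big(|\theta-\theta_n|>\exp(-D_p+n^{0.45})\mid Y_{1:n}\big)\le e^{-cn}$.*
2. *For every $\delta>0$, every ball of radius $\delta$ has posterior mass at most $\delta\exp(D_p+n^{0.45})+e^{-cn}$.*
3. *The marginal likelihood satisfies*
$$
\Big|\log\int p_\theta(Y_{1:n})\,\xi(\theta)\,d\theta-\log p_{\theta_n}(Y_{1:n})+\sum_{j=1}^pD_j\Big|\le n^{0.45}.
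$$

*Furthermore $n^{-1/2}(D_1,\dots,D_p)\Rightarrow(D_1(w),\dots,D_p(w))$, where $w(t)=\sigma W_t+\mu t$. Consequently a draw $\tilde\theta_n$ from the posterior satisfies*

$$
-n^{-1/2}\log|\tilde\theta_n-\theta_n|\Rightarrow D_p(w).
$$

The mechanism is as follows. An error in $\theta$ perturbs the state at the bottom of a valley, and the rise on the right amplifies this perturbation. It can be cancelled by changing $x_0$, but only through a large error before the fall on the left. A valley of depth $D$ therefore fixes one function of $\theta$ to within $e^{-D}$, and $p$ valleys are needed to fix $\theta$.

The next result shows that this is optimal. Let $\Theta_n=\{\theta:|\theta-\theta^*|\le e^{-(\log n)^3}\}$.

**Theorem 2.2.** *Assume (A1–4). For every $t>0$,*

$$
\lim_{n\to\infty}\ \sup_{T_n}\ \inf_{\theta\in\Theta_n}\mathbb P_\theta\big(|T_n-\theta|\le e^{-t\sqrt n}\big)=\mathbb P\big(\sigma D_p(W)>t\big),
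$$

*where the supremum is over all estimators based on $Y_{1:n}$. The coordinatewise posterior median attains the limit.*

By (3), the limit depends on the model only through $\sigma$ and $p$.

## 3 Inference with intractable likelihoods

### 3.1 The ABC MAP estimator

Let $\rho$ be a measurable loss such that, for some $c>0$ and $C<\infty$,

$$
\rho(z)\ge c\log(1+|z|)-C,\qquad \mathbb E\rho(Z_1)<\infty. \tag{4}
$$

Put $R_n(\theta,x)=\sum_{k=1}^n\rho\big(Y_k-x_{k-1}(\theta,x)\big)$.

**Theorem 3.1.** *Assume (A1–4) and (4). For every $K\ge0$ there is $\eta>0$ such that, under (2), the following holds w.h.p. Every $(\theta,x)$ with $|\theta-\theta^*|\le\eta$ and $R_n(\theta,x)\le R_n(\theta_n,X_0)+Kn$ satisfies*

$$
|\theta-\theta_n|\le\exp(-D_p+n^{0.45}).
$$

An approximate minimiser of $R_n$ over $\{|\theta-\theta^*|\le\eta\}\times\mathbb R$ therefore attains the limit in Theorem 2.2. The choice $\rho(z)=\log(1+|z|)$ requires neither evaluation of $q$ nor simulation from it.

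The ABC likelihood of [10], with unperturbed data, corresponds to

$$
\rho=-\log q^\epsilon,\qquad q^\epsilon(z)=\frac1{2\epsilon}\int_{z-\epsilon}^{z+\epsilon}q .
$$

This loss satisfies (4), as shown in Appendix B. The log-prior is bounded above and is tight at the truth, so it is absorbed by the term $Kn$. Hence the ABC MAP estimator of $(\theta,x_0)$, restricted to this neighbourhood, attains the limit in Theorem 2.2 for every fixed $\epsilon$. The radius $\eta$ may depend on $\epsilon$.

### 3.2 Computational considerations

Take $\rho=-\log q$ in Theorem 3.1. On a fixed neighbourhood of $\theta^*$, with a ball of stretched exponential radius removed, the log-likelihood of $(\theta,x)$ is at least $Kn$ below its value at the truth. Here $K$ can be made arbitrarily large by shrinking the neighbourhood.

The likelihood thus has a narrow peak inside a deep trough. This is why we do not argue through a continuous limiting contrast [5, 10] or through Kullback–Leibler neighbourhoods [6, 16]. It also suggests that random walk MCMC will have difficulty in finding the peak, although we prove no mixing bound.

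## 4 Examples

We use Harris' theorem in the following form [9]. Suppose that $QV\le\alpha'V+C$ with $\alpha'<1$, and that on each sublevel set of $V$ the measures $Q(x,\cdot)$ dominate a common non-zero measure. Then the ergodicity bounds in (A2) hold, with constants depending only on the drift constants and on the masses of these measures.

We also use a fact from the proof of Lemma A.1: if $\sigma^2(\theta)=0$, then $|A_1\cdots A_m|$ is almost surely a function of $(X_0,X_m)$ under stationarity.

### 4.1 Threshold moving average

#### 4.1.1 Model

Known thresholds divide $\mathbb R$ into $p\ge2$ intervals, numbered from the left. Let $j(y)$ be the number of the interval containing $y$. The model is

$$
Y_k=Z_k+\theta_{j(Y_{k-1})}Z_{k-1}.
$$

It has the form (1) with $a_\theta(y)=-\theta_{j(y)}$ and $b_\theta(y)=\theta_{j(y)}y$. Any noise allowed by (A1) may be used, including symmetric stable noise, whose density is generally intractable.

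#### 4.1.2 Verification of the assumptions

Suppose that the $\theta_j^*$ are non-zero, that $\lambda(\theta^*)=0$, and that the $|\theta^*_j|$ are not all equal.

Since $X_k=\theta_{j(Y_k)}Z_k$, we have $Q_\theta V\le C$. If $X_0$ is bounded and $Z_1$ is sufficiently negative, then $X_1=\theta_1Z_1$. This gives the minorisation, and (A2) follows.

For (A4), take $m=p+1$. Choose $y_k^\circ$ inside interval $k$ for $k\le p$, and $y^\circ_{p+1}$ inside interval 1. In the coordinates $z_k=y_k-x_{k-1}$ we have $x_m=\theta_1z_m$. The $k$-th entry of $\bar B$ is a non-zero multiple of $z_k$, plus $z_m$ when $k=1$. The rank is therefore $p+1$.

Given $X_0$, and whichever interval contains $Y_1$, the state $X_2=\theta_1Z_2$ has positive density far out on the same half-line. So $|A_1A_2|$ is not a function of $(X_0,X_2)$, and $\sigma^2>0$.

Such boundary points exist. For $p=2$ and any $\theta_1>1$, the function $\lambda(\theta_1,\cdot)$ is continuous on $(0,1]$, is positive at 1, and tends to $-\infty$ at 0. The linear unit root $\theta_1=\theta_2=1$ is an exceptional boundary point, with $\sigma=0$.

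### 4.2 Bilinear model

#### 4.2.1 Model

Let the $Z_k$ be standard normal and

$$
Y_k=Z_k+\theta Y_{k-1}Z_{k-1},\qquad 0<\theta<\bar\theta:=e^{-\mathbb E\log|Z_1|}.
$$

Here $a_\theta(y)=-\theta y$ and $b_\theta(y)=\theta y^2$.

#### 4.2.2 Verification of the assumptions

We have $X_k=\theta Z_kX_{k-1}+\theta Z_k^2$, and $\mathbb E|\theta Z_1|^\gamma<1$ for small $\gamma$. For bounded $X_0$, the density of $X_1$ is bounded below on $[1,2]$. Also $\sup_x\mathbb E|x+Z_1|^{-\gamma}<\infty$. Hence (A2) holds.

For (A4), take $x^\circ=0$, $m=3$ and positive inputs. Use the coordinates $u_1=\theta y_3^2$, $u_2=\theta^2y_3y_2^2$ and $u_3=\theta^3y_3y_2y_1^2$. Then

$$
x_3=u_1-u_2+u_3,\qquad \theta\bar B=u_1-2u_2+3u_3,\qquad |\bar A|\propto u_1^{1/8}u_2^{1/4}u_3^{1/2}.
$$

The first two functions are simultaneously constant only in the direction $(1,2,1)$, along which the third has positive derivative. The rank is therefore 3. It follows that, for $X_0$ near 0, the law of $(X_3,\bar A)$ has an absolutely continuous component, so $\sigma^2>0$.

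It remains to find a boundary point. The continuous function $\lambda(\theta)=\log\theta+\mathbb E\log|X_0+Z_1|$ tends to $-\infty$ as $\theta\to0$. The quantity $\mathbb E\log|x+Z_1|$ is strictly increasing in $|x|$, and $\nu_\theta(|x|\ge1)\ge\mathbb P(Z_1\ge1)$ for $\theta\ge1$. Thus $\lambda(\theta)\ge\log(\theta/\bar\theta)+c$ on $[1,\bar\theta)$, for some $c>0$. So $\lambda$ has a zero in $(0,\bar\theta)$, and the theorems apply at every such zero.

## 5 Conclusions

For the affine scalar models satisfying (A1–4), the valleys of the accumulated log-contraction govern inference on the invertibility boundary. They determine the posterior radius, the marginal likelihood and the best possible accuracy of estimation. Several questions remain open.

- Recursions that are nonlinear in the state, such as EGARCH, are not covered. A wrong orbit may then return to the true one, and the index $p$ in the limit law may change.
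- Vector states would require an analogue of the valley depths for products of random matrices.
- We do not know whether the peak described in Section 3.2 can be located in polynomial time.

## A Proofs for Section 2

Throughout, $\ell=\log n$ and $n$ is large. The positive constants $c,C$ may change from line to line.

### A.1 Proof of Proposition 2.1

Deleting $u_{i-1}$ and $u_i$ from an alternating sum lowers it by the $i$-th swing. So every swing of a maximiser of $H_j$ is at least $H_j-H_{j-1}$. In particular $D_j\ge H_j-H_{j-1}$.

Conversely, let $u_{0:2j}$ attain $D_j$, and let $u'_1\le\dots\le u'_{2j-1}$ attain $H_{j-1}$. Let $u_0'$ and $u_{2j}'$ be the endpoints of the domain. For the first $i\ge1$ with $u_i\le u_i'$, we have $u'_{i-1}\le u_{i-1}\le u_i\le u_i'$. Inserting $u_{i-1},u_i$ at this place gives $H_j\ge H_{j-1}+D_j$.

Fix $d>0$ and put $\tau_0=0$. Let $\tau_i$ be the first time $t$ at which $(-1)^i(W_t-W_u)\ge d$ for some $u\in[\tau_{i-1},t]$. If $D_j(W)\ge d$, induction gives $\tau_i\le u_i$, so $\tau_{2j}\le1$. If $\tau_{2j}\le1$, there are $2j$ successive alternating moves of size $d$. Joining them at the intervening extrema gives $D_j(W)\ge d$.

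By the strong Markov property and Lévy's theorem, the increments $\tau_i-\tau_{i-1}$ are i.i.d. with the law of the exit time from $(-d,d)$. This law is continuous, with Laplace transform $1/\cosh(d\sqrt{2z})$. By scaling, $D_j(W)^{-2}$ has the law of $\tau_{2j}$ for $d=1$. ∎

### A.2 The typical sample path

Lemma A.1(b) and Lemma A.2 hold for any initial laws with $\mathbb EV(X_0)$ bounded. By (A2), $\sup_k\mathbb EV(X_k)$ is then bounded too.

**Lemma A.1.** *Assume (A1–2).*

*(a) Near $\theta^*$, the functions $\lambda$ and $\sigma^2$ are continuous. So is the stationary mean of any bounded function of $(X_0,Y_1)$ that is continuous in $X_0$.*

*(b) Under (A3) and (2), $n^{-1/2}S_{\lfloor nt\rfloor}\Rightarrow\sigma W_t+\mu t$ as processes on $[0,1]$. Moreover, w.h.p., $|S_k-S_j|\le n^{0.01}|k-j|^{1/2}$ for all $j,k\le n$.*

*(c) Under (A3), $\sup_{\Theta_n}|\lambda|=O(1/n)$.*

*Proof.* By (A1–2), $\mathbb E|\log|a_\theta(x+Z_1)||^r\le C_r\log^r(2+|x|)$ for every $r$. By Hölder's inequality, the ergodicity bound in (A2) also holds for $V^\beta$ with $0<\beta\le1$, at rate $\alpha^\beta$.

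(a) By Scheffé's lemma, the law of $(X_0,Y_{1:k})$ under $\mathbb P_\theta$ is continuous in total variation. For fixed data, $X_j$ and $a_\theta(Y_j)$ are continuous in $\theta$. With the moment bounds, this makes the relevant means and covariances continuous at finite times. They converge to their stationary values uniformly in $\theta$. The series of autocovariances defining $\sigma^2$ also converges uniformly.

(b) Let $g(x)=\mathbb E\log|a_\theta(x+Z_1)|-\lambda(\theta)$ and $\hat g=\sum_{k\ge0}Q_\theta^kg$. Then $|\hat g|\le C_\beta V^\beta$ for every $\beta>0$. The variables

$$
\log|a_\theta(Y_k)|-\lambda(\theta)+\hat g(X_k)-\hat g(X_{k-1})
$$

are martingale differences, and each of their moments is bounded uniformly in $k$ and $\theta$. Their stationary variance is $\sigma^2(\theta)$. In particular they vanish if $\sigma^2(\theta)=0$, which is the fact used in Section 4.

By (A2), averages of their conditional variances converge in probability to $\sigma^2(\theta)$, uniformly in $\theta$. Together with (a) and the bounded fourth moments, this gives the hypotheses of the martingale invariance principle [7, Theorem 7.1.4]. The terms in $\hat g$ are uniformly $o_P(\sqrt n)$, so the weak limit follows.

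Burkholder's inequality and (2) give $\mathbb E|S_k-S_j|^{300}\le C|k-j|^{150}$ for $j,k\le n$. A union bound completes (b).

(c) Let $\theta\in\Theta_n$. Choose $k=\lceil C\ell\rceil$ so that $\mathbb E_\theta\log|a_\theta(Y_k)|$ is within $1/n$ of $\lambda(\theta)$, and likewise at $\theta^*$.

With $\mathbb P_{\theta^*}$-probability $1-O(n^{-2})$, all of $|X_j|$, $|Z_j|$ and $1/|a_{\theta^*}(Y_j)|$ are at most $n^C$ for $j\le k$. On this event $|x_j(\theta,X_0)-X_j|\le e^{-\ell^3+C\ell^2}$. So the likelihood ratio of $(X_0,Y_{1:k})$ and the ratio $a_\theta(Y_k)/a_{\theta^*}(Y_k)$ are both $1+O(n^{-2})$ there.

The complement therefore has probability $O(n^{-2})$ under both laws. By Cauchy–Schwarz, it contributes $O(1/n)$ to each expectation. ∎

Define

$$
B_k=X_{k-1}\nabla_\theta a_\theta(Y_k)+\nabla_\theta b_\theta(Y_k),\qquad \Gamma_k=A_1\cdots A_k,\qquad M_k=\sum_{i=1}^kB_i/\Gamma_i .
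$$

Call the sample *good* if the following hold, for a fixed large $C$.

- **(G1)** For $k\le n$, each of $|X_k|$, $|Z_k|$, $|A_k|$, $1/|A_k|$, $|B_k|$ and $|\nabla_\theta a_\theta(Y_k)|$ is at most $n^C$.
- **(G2)** $D_p\ge n^{0.49}$, and $|S_k-S_j|\le n^{0.01}|k-j|^{1/2}$ for $j,k\le n$.
- **(G3)** Take any $j\le p$ and any integers $0\le t_0<\dots<t_j<n$ and $s_i\in[t_{i-1},t_i-\ell^3]$. Then there are $k_i\in(s_i,s_i+\ell^3]$ such that each vector $\Gamma_{k_i}(M_{t_i}-M_{t_{i-1}})$, $1\le i\le j$, is at distance at least $n^{-2p-2}$ from the span of its predecessors.

**Lemma A.2.** *Under (A1–4) and (2), the sample is good w.h.p.*

*Proof.* Markov's inequality gives (G1). For (G2), use Lemma A.1(b) and the continuity of $D_p$ in the uniform norm. The limit of $D_p/\sqrt n$ is positive by Proposition 2.1 and Girsanov's theorem.

For (G3), complete the map in (A4) to a local diffeomorphism by adding linear coordinates. By the inverse function theorem with parameters, its image contains a fixed box for all $(\theta,x)$ near $(\theta^*,x^\circ)$. Its Jacobian is bounded, and the density of $Y_{1:m}$ is bounded below near $y^\circ_{1:m}$. Hence, for $x$ in an open interval $I\ni x^\circ$ and $\theta$ near $\theta^*$,

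$$
\mathbb P_\theta\big((X_m,\bar A,\bar B)\in\cdot\mid X_0=x\big)\ge c\,\kappa_\theta\otimes\mathcal U. \tag{5}
$$

Here $\kappa_\theta$ is a probability law for $(X_m,\bar A)$, and $\mathcal U$ is uniform on a fixed ball of $\mathbb R^p$. In the second case of (A4), $\bar A$ is constant under $\kappa_\theta$.

We now use splitting [13]. Cut time into blocks of length $m$. When a block starts in $I$, mark it with probability equal to the density of the right side of (5) with respect to the left, evaluated at that block's triple. On the event that a block is marked, its $\bar B$ has law $\mathcal U$ conditionally on its $\bar A$ and on all pairs $(X_{k-1},Y_k)$ outside it. This holds because the future depends on the block only through its final state.

By Lemma A.1(a), $\nu_{\theta_n}(I)\ge c$. By (A2), from any state with $V\le n^2$ a marked block occurs within $C\ell$ steps with probability at least $c$. Also $\max_{k\le n}V(X_k)\le n^2$ w.h.p. Apart from a further event of probability at most $ne^{-c\ell^2}$, every time interval of length $\ell^3$ therefore contains a marked block.

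Fix deterministic times $t_0,\dots,t_j$, and blocks contained in $(t_{i-1},t_i]$ with right ends $k_i$. The vector $\Gamma_{k_i}(M_{t_i}-M_{t_{i-1}})$ equals the $\bar B$ of the $i$-th block plus a remainder. The remainder and the preceding vectors are functions of that block's $\bar A$ and of the pairs outside it. The preceding vectors span a proper subspace of $\mathbb R^p$.

So the probability that this block is marked and the distance in (G3) is below $n^{-2p-2}$ is at most $Cn^{-2p-2}$. There are $O(n^{2p+1})$ choices of times, and (G3) follows. ∎

### A.3 Orbits close to the true one

Write $v=\theta-\theta_n$ and $\Delta_k=x_k(\theta,x)-X_k$. We use $(\Delta_0,v)$ as coordinates for $(x,\theta)$. Since the model is affine,

$$
\Delta_k=a_{\theta_n+v}(Y_k)\,\Delta_{k-1}+\langle v,B_k\rangle. \tag{6}
$$

Put $r=\exp(n^{0.4})$ and $\mathcal N=\{v:|v|\le e^{-\ell^5}\}$, and define

$$
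\mathcal T(u)=\Big\{(\Delta_0,v):v\in\mathcal N,\ \max_{k<n}|\Delta_k|\le u\Big\},\qquad \Sigma=\sum_{k=0}^{n-1}\log(1+|\Delta_k|).
$$

**Lemma A.3.** *For a good sample of sufficiently large size $n$, the following hold.*

*(i) On $\mathcal T(r)$ we have $|v|\le r^2e^{-D_p}$.*

*(ii) $\operatorname{vol}\mathcal T(r)\le r^Ce^{-H_p}$. For all $v_0$ and $\delta$,*
$$
\operatorname{vol}\big(\mathcal T(r)\cap\{|v-v_0|\le\delta\}\big)\le r^C\delta\, e^{-H_{p-1}}.
$$

*(iii) $\operatorname{vol}\mathcal T(1/r)\ge r^{-C}e^{-H_p}$.*

*(iv) If $v\in\mathcal N$ and $(\Delta_0,v)\notin\mathcal T(r)$, then $\Sigma\ge n^{1.1}$.*

*Proof.* Let $\Gamma_k(v)=\prod_{i\le k}a_{\theta_n+v}(Y_i)$ and $M_k(v)=\sum_{i\le k}B_i/\Gamma_i(v)$. On $\mathcal N$, (G1) gives $\Gamma_k(v)/\Gamma_k\in[\frac12,2]$ and $|\nabla\log|\Gamma_k(v)||\le n^C$. By (6),

$$
\zeta_k:=\Delta_k/\Gamma_k(v)=\Delta_0+\langle v,M_k(v)\rangle. \tag{7}
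$$

*Coordinates.* Fix $j\in\{p-1,p\}$ and a maximiser $t_0\le s_1\le t_1\le\dots\le s_j\le t_j$ of $H_j$. Then $s_i$ minimises $S$ on $[t_{i-1},t_i]$, and every swing is at least $D_p$. By (G2), $t_i-s_i>\ell^3$. Take $k_i$ from (G3). By (G1), $|S_{k_i}-S_{s_i}|\le C\ell^4$.

Let $G(v)$ be the $p\times p$ matrix whose first $j$ rows are $\Gamma_{k_i}\{M_{t_i}(v)-M_{t_{i-1}}(v)\}$. If $j=p-1$, its last row is a fixed unit vector orthogonal to the other rows at $v=0$.

On $\mathcal N$, the entries of $G$ and their derivatives are at most $e^{C\ell^4}$. By (G3), $|\det G(0)|\ge n^{-C}$, so $\|G(0)^{-1}\|\le e^{C\ell^4}$. With $\Psi(v)=G(v)v$, it follows that on $\mathcal N$

$$
\|G(0)^{-1}G(v)-\mathrm{Id}\|\le\tfrac12,\qquad \|G(0)^{-1}\Psi'(v)-\mathrm{Id}\|\le\tfrac12. \tag{8}
$$

Thus $\Psi$ is injective on $\mathcal N$, its Jacobian is $e^{O(\ell^4)}$, and $|v|\le e^{C\ell^4}|\Psi(v)|$. Its image contains the ball of radius $e^{-2\ell^5}$ about zero.

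By (7), $\Psi_i(v)=\Gamma_{k_i}(\zeta_{t_i}-\zeta_{t_{i-1}})$ for $i\le j$. Therefore the map

$$
(\Delta_0,v)\mapsto(\zeta_{t_0},\dots,\zeta_{t_j},\Psi_{j+1},\dots,\Psi_p) \tag{9}
$$

is injective on $\mathbb R\times\mathcal N$, with absolute Jacobian $\exp\{-\sum_iS_{s_i}+O(\ell^4)\}$.

(i) On $\mathcal T(r)$ we have $|\zeta_{t_i}|\le2re^{-S_{t_i}}$. Taking $j=p$ gives $|\Psi(v)|\le re^{-D_p+C\ell^4}$, and the claim follows.

(ii) The map (9) sends the set in question into a box with sides $4re^{-S_{t_i}}$. When $j=p-1$ there is one more side, of length $2\delta$. Divide the volume of the box by the Jacobian.

(iii) Take $j=p$ and the box $|\zeta_{t_i}|\le r^{-2}e^{-S_{t_i}}$, $0\le i\le p$. The corresponding values of $\Psi$ have norm at most $e^{-D_p}$, so the box lies in the image of (9). Its preimage has volume at least $r^{-C}e^{-H_p}$. We show that this preimage lies in $\mathcal T(1/r)$.

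By (7), $\Delta_k=\langle J_k,(\Delta_0,v)\rangle$ with $J_k=\Gamma_k(v)\,(1,M_k(v))$. For $l_0<\dots<l_p<n$,

$$
|\det(J_{l_0},\dots,J_{l_p})|=\prod_{i=0}^p|\Gamma_{l_i}(v)|\cdot\Big|\det\big(M_{l_i}(v)-M_{l_{i-1}}(v)\big)_{1\le i\le p}\Big|\le n^Ce^{H_p}.
$$

The inequality holds because the $i$-th difference has norm at most $n^C\exp(-\min_{[l_{i-1},l_i]}S)$.

For $l_i=t_i$, (8) shows that the determinant is at least $e^{H_p-C\ell^4}$. By Cramer's rule, every $J_k$ with $k<n$ is a combination of the $J_{t_i}$ with coefficients at most $e^{C\ell^4}$. Hence

$$
|\Delta_k|\le e^{C\ell^4}\max_i|\Delta_{t_i}|\le1/r .
$$

(iv) Suppose that $|\Delta_l|>r$, and let $|k-l|\le n^{3/4}$. Between $k$ and $l$, the walk stays within $n^{0.385}$ of $S_l$. So

$$
|\zeta_k-\zeta_l|\le n^C\exp(-S_l+n^{0.385})\le|\zeta_l|/2,
$$

and $|\Delta_k|\ge\sqrt r$. At least $\lfloor n^{3/4}\rfloor$ indices in $[0,n-1]$ qualify, which gives $\Sigma\ge n^{1.1}$. ∎

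The next lemma extends this to a fixed neighbourhood, by applying Lemma A.3 on shorter windows.

**Lemma A.4.** *For every $K$ there is $\eta>0$, not depending on the sequence in (2), such that w.h.p. every $(\Delta_0,v)$ with $|v|\le\eta$ and $\Sigma\le Kn$ lies in $\mathcal T(r)$.*

*Proof.* For $v\in\mathcal N$, this is Lemma A.3(iv).

Cut the sample into windows of length $L$. Call a window good if it is a good sample of size $L$. By Lemma A.2 and a subsequence argument, there is $L_0$ such that each window is good with probability at least $3/4$ whenever

$$
L\ge L_0,\qquad |\theta_n-\theta^*|\le1/L_0,\qquad \sqrt L\,|\lambda(\theta_n)|\le1 .
$$

For large $n$, this covers all $L\in[L_0,2\ell^{15}]$.

By (A2), the indicators that windows $i<j$ are good have covariance at most $C\alpha^{(j-i-1)L}$. Chebyshev's inequality shows that at least half of the windows are good, except with probability $CL/n$. So w.h.p. this holds for all these $L$ simultaneously.

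Now let $e^{-\ell^5}<|v|\le\eta$, and put $L=\lceil\log^3(1/|v|)\rceil$. If $\eta$ is small, then $L$ is large and

$$
\exp(2L^{0.4}-L^{0.49})<|v|\le\exp(-\log^5L).
$$

By parts (i) and (iv) of Lemma A.3, each good window contributes at least $L^{1.1}$ to $\Sigma$, whatever the value of $\Delta$ at its start. Hence $\Sigma\ge nL^{0.1}/3$, which exceeds $Kn$ for small $\eta$. ∎

### A.4 The likelihood ratio

Let

$$
\Lambda(\theta,x)=\prod_{k=1}^n\frac{q(Z_k-\Delta_{k-1})}{q(Z_k)} .
$$

This product has mean one whenever the sequence $(\Delta_k)$ is adapted.

**Lemma A.5.** *W.h.p., $\Lambda\le\exp(Cn^{0.44})$ throughout $\mathcal T(r)$.*

*Proof.* Take a good sample and a point of $\mathcal T(r)$. Consider the maximal runs of indices $k<n$ on which $|\Delta_k|>e^{-D_p/2}$. By (6), (G1) and Lemma A.3(i), within a run

$$
\Delta_k=A_k\Delta_{k-1}\{1+O(n^Cr^2e^{-D_p/2})\}.
$$

So on each run $\Delta_k=\beta\,\Gamma_k\{1+O(e^{-D_p/3})\}$, for a constant $\beta$ with $|\log|\beta||\le n^2$.

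Discard the runs on which $|\Delta_k|$ never reaches $e^{-D_p/4}$. A remaining run that does not start at 0 begins with $|\Delta_k|\le n^Ce^{-D_p/2}$, so $S$ rises on it by at least $D_p/5$. By (G2), its length is at least $n^{0.96}/25$. At most $26n^{0.04}$ runs therefore remain.

Round each $\log|\beta|$ to a multiple of $r^{-C'}$, with $C'$ large. Replace $\Delta_k$ by the rounded $\beta\Gamma_k$ on the remaining runs, and by zero elsewhere. This changes each $\Delta_k$ by $O(r^{1-C'})$. By the Lipschitz bound in (A1), it changes $\log\Lambda$ by at most 1.

The endpoints of the runs and the rounded constants range over a deterministic set of size $\exp(Cn^{0.44})$. Each element of that set defines an adapted sequence, whose likelihood ratio has mean one. Markov's inequality and a union bound finish the proof. ∎

**Lemma A.6.** *There are $\eta,c>0$ such that, w.h.p., $\Lambda\le e^{-n}$ on $\{|v|\le\eta\}\setminus\mathcal T(r)$, and*

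$$
\iint_{|v|>\eta}\Lambda(\theta,x)\,\xi(\theta)\pi(x)\,d\theta\,dx\le e^{-cn}.
$$

*Proof.* By (A1), $\log q(Z_1)$ and $\log(1+|Z_1|)$ are integrable. Also

$$
\log q(z-d)\le C-\log(1+|d|)+\log(1+|z|).
$$

So w.h.p. $\log\Lambda\le Cn-\Sigma$ for all $(\theta,x)$. The first claim follows from Lemma A.4, which also fixes $\eta$.

For the second claim we use a testing argument of the kind introduced in [15]. By (5), there is no unit vector $u$ with $\langle u,B_1\rangle=0$ almost surely under the stationary law at $\theta^*$. So for some $K$ the bounded matrix

$$
\mathbb 1\{|Y_1|\le K\}\,B_1B_1^\top/(1+|B_1|^2)
$$

has positive definite stationary mean. By Lemma A.1(a) and (A2), the following event $E$ holds w.h.p.:

- for every unit vector $u$, at least $cn$ indices $k<n$ have $|Y_k|\le K$ and $|\langle u,B_k\rangle|\ge c$;
- $\sum_{k=1}^n q(Z_k)\ge n\int q^2-n^{2/3}$.

Fix $(\theta,x)$ with $|v|>\eta$. On $E$, equation (6) shows that $|\Delta_k|\ge c\eta$ for at least $cn$ indices $k<n$.

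Under the probability $\Lambda\,d\mathbb P_{\theta_n}$, the conditional mean of $q(Z_k)$ given the past is $\int q(z)q(z-\Delta_{k-1})\,dz$. As a function of $\Delta_{k-1}$, this is continuous and vanishes at infinity. By Cauchy–Schwarz, it is strictly less than $\int q^2$ except at zero.

Hence, on $E$, the sum $\sum_kq(Z_k)$ exceeds its compensator under that probability by at least $cn$. Since $q$ is bounded, Azuma's inequality gives $\mathbb E_{\theta_n}[\Lambda\mathbb 1_E]\le e^{-cn}$, uniformly in $(\theta,x)$. Integrate over the prior and apply Markov's inequality. ∎

### A.5 Proof of Theorem 2.1

The posterior density of $(\theta,x)$ is $\Lambda\xi\pi/I_n$, where $I_n=\iint\Lambda\xi\pi$. We work on the events of the preceding lemmas, on which $0\le H_p\le Cn^{0.51}$.

On $\mathcal T(1/r)$ we have $|\log\Lambda|\le n^C/r\le1$. W.h.p. we also have $\xi\pi\ge1/n$ there, since $X_0$ is tight. Lemma A.3(iii) therefore gives $I_n\ge r^{-C}e^{-H_p}$.

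By Lemmas A.3(ii) and A.5, the set $\mathcal T(r)$ contributes at most $\exp(-H_p+Cn^{0.44})$ to $I_n$. By Lemma A.6, its complement contributes at most $e^{-cn}$. Thus

$$
\log I_n=-H_p+O(n^{0.44}),
$$

and the posterior mass outside $\mathcal T(r)$ is at most $e^{-cn}$.

Part 1 now follows from Lemma A.3(i). Part 2 follows from the second bound in Lemma A.3(ii), from Lemma A.5, and from $H_p-H_{p-1}=D_p$.

For part 3, put $I_n^0=\int\Lambda(\theta_n,x)\pi(x)\,dx$. At $v=0$ we have $\Delta_k=\Gamma_k\Delta_0$, so the section of $\mathcal T(u)$ is an interval of length $2ue^{-H_0}$. The same pointwise bounds on $\Lambda$ give $\log I_n^0=-H_0+O(n^{0.44})$. Finally,

$$
\frac{\int p_\theta(Y_{1:n})\,\xi(\theta)\,d\theta}{p_{\theta_n}(Y_{1:n})}=\frac{I_n}{I_n^0},\qquad H_p-H_0=\sum_{j=1}^pD_j .
$$

The weak limit of the depths follows from Lemma A.1(b), since each $D_j$ is Lipschitz in the uniform norm. Parts 1 and 2 show that, w.h.p., $\big|\log|\tilde\theta_n-\theta_n|+D_p\big|\le2n^{0.45}$. This gives the last claim. ∎

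### A.6 Proof of Theorem 2.2

By Lemma A.1(c), every sequence $\theta_n\in\Theta_n$ satisfies (2) with $\mu=0$. So Theorem 2.1 holds uniformly over $\Theta_n$. Part 1, the weak limit and the continuity of the law of $D_p(W)$ show that the posterior median achieves at least the stated value.

For the converse, fix $\delta\in(0,t/2)$. Let $F_n$ be the event that every ball of radius $e^{-t\sqrt n}$ has posterior mass at most $e^{-\delta\sqrt n}$. This event depends only on $Y_{1:n}$. By part 2 of Theorem 2.1,

$$
\sup_{\theta\in\Theta_n}\mathbb P_\theta(F_n^c)\le\mathbb P\big(\sigma D_p(W)\ge t-2\delta\big)+o(1).
$$

For any estimator $T_n$, conditioning on the data gives

$$
\int\mathbb P_\theta\big(\{|T_n-\theta|\le e^{-t\sqrt n}\}\cap F_n\big)\,\xi(\theta)\,d\theta\le e^{-\delta\sqrt n}.
$$

The prior mass of $\Theta_n$ is at least $ce^{-p\ell^3}$. So the integrand's probability is at most $Ce^{p\ell^3-\delta\sqrt n}=o(1)$ at some point of $\Theta_n$. Add the bound on $F_n^c$ and let $\delta\downarrow0$. ∎

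## B Proof for Section 3

*Proof of Theorem 3.1.* W.h.p., both $R_n(\theta_n,X_0)=\sum_k\rho(Z_k)$ and $\sum_k\log(1+|Z_k|)$ are at most $Cn$. Suppose that $R_n(\theta,x)\le R_n(\theta_n,X_0)+Kn$. Then (4) gives

$$
\Sigma\le\sum_{k=1}^n\log(1+|Z_k-\Delta_{k-1}|)+\sum_{k=1}^n\log(1+|Z_k|)\le K'n,
$$

where $K'$ depends only on $K$, $\rho$ and $q$. Take $\eta$ to be half the radius that Lemma A.4 supplies for $K'$. Then the point lies in $\mathcal T(r)$, and Lemma A.3(i) gives the result. ∎

It remains to check (4) for the ABC loss. The lower bound follows from the tail bound on $q$. For the expectation, let $m_i$ be the mass that $q$ gives to $[i\epsilon,(i+1)\epsilon)$. On that interval $q^\epsilon\ge m_i/(2\epsilon)$. Therefore

$$
\mathbb E\rho(Z_1)\le\log(2\epsilon)+\sum_im_i\log(1/m_i),
$$

which is finite because $m_i=O(|i|^{-1-2\gamma})$.

## References

1. Blasques, F., Gorgi, P., Koopman, S. J. & Wintenberger, O. (2018). Feasible invertibility conditions for maximum likelihood estimation for observation-driven models. arXiv:1610.02863.
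2. Bovier, A. & Faggionato, A. (2008). Spectral analysis of Sinai's walk for small eigenvalues. *Ann. Probab.* 36.
3. Davis, R. A. & Dunsmuir, W. T. M. (1996). Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle. *Econometric Theory* 12.
4. Dawson, S., Grebogi, C., Sauer, T. & Yorke, J. A. (1994). Obstructions to shadowing when a Lyapunov exponent fluctuates about zero. *Phys. Rev. Lett.* 73.
5. Douc, R., Doukhan, P. & Moulines, E. (2013). Ergodicity of observation-driven time series models and consistency of the maximum likelihood estimator. *Stochastic Process. Appl.* 123.
6. Douc, R., Olsson, J. & Roueff, F. (2020). Posterior consistency for partially observed Markov models. *Stochastic Process. Appl.* 130.
7. Ethier, S. N. & Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.
8. Granger, C. W. J. & Andersen, A. (1978). On the invertibility of time series models. *Stochastic Process. Appl.* 8.
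9. Hairer, M. & Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*.
10. Jasra, A., Kantas, N. & Ehrlich, E. (2013). Approximate inference for observation driven time series models with intractable likelihoods. arXiv:1303.7318.
11. Ling, S., Tong, H. & Li, D. (2007). Ergodicity and invertibility of threshold moving-average models. *Bernoulli* 13.
12. Neveu, J. & Pitman, J. (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités XXIII*.
13. Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.
14. Pham, T. D. & Tran, L. T. (1981). On the first-order bilinear time series model. *J. Appl. Probab.* 18.
15. Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.
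16. Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* 3.
17. Sinai, Ya. G. (1982). The limiting behavior of a one-dimensional random walk in a random medium. *Theory Probab. Appl.* 27.
18. Sorokin, A. (2011). Non-invertibility criteria in some heteroscedastic models. arXiv:1104.3318.
19. Straumann, D. & Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. *Ann. Statist.* 34.
20. Tikhomirov, S. (2015). Shadowing in linear skew products. *J. Math. Sci.* 209.
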